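# Asymptotically most accurate confidence sets for the maximizers of piecewise smooth intensity functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how small a confidence set for the peak times of a periodic Poisson process can be. For a Hölder ball with known exponent and radius, we construct a set that covers each maximizer with the prescribed probability at every sample size. Suppose that the intensity lies in the interior of the ball and is smoother than required by a logarithmic factor. Flat tops, multiple modes and, in the Lipschitz case, finitely many kinks are allowed. Then our set includes every point with asymptotically the smallest possible probability, even when competing sets may be tailored to the true intensity. The exponent of the logarithm in this condition is sharp. For Lipschitz balls and power-shaped peaks we find the smallest expected length, including its constant, and show that our set attains it.

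*MSC:* 62G15 (primary); 62G20; 62M30 (secondary)

*Keywords:* Intensity functions; Mode estimation; Honest confidence sets; Power envelope; Expected length

## 1. Introduction

Staffing plans and congestion charges often depend on the times at which arrivals are most frequent. A confidence set for these times helps only to the extent that it rules other times out. Futschik and Huang (2005) proposed such sets for Poisson intensities that may have several modes or a flat top. They partition the period into cells and keep the cells whose counts are close to the largest count. Their Theorem 1 establishes asymptotic coverage under a local Lipschitz condition. They assess the size of the sets by simulation only.

Later work gives size guarantees in related problems. Under shape constraints, confidence intervals for a mode were obtained by Doss and Wellner (2019) and by Paul and Kuchibhotla (2025), the latter with finite sample coverage and nearly optimal rates. For the minimizer of a convex regression function, Cai et al. (2023) come within a constant factor of a benchmark defined at each function. For finitely many means, Kim and Ramdas (2025) attain locally minimax separation rates, and Shi and Barber (2026) adapt to the number of serious contenders. These results concern rates, constant factors or benchmarks other than the best possible set.

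We compare with the best possible set itself. This benchmark goes back to Pratt (1961): fix the true parameter, and minimize the probability of including a false value over all valid confidence sets. Armstrong and Kolesár (2018) evaluated it for linear functionals over convex classes in Gaussian regression. The minimizing set depends on the true parameter, so one procedure cannot usually attain the bound everywhere. We show that, for maximizers, one procedure attains it asymptotically over a large class of intensities. We know of no earlier result of this kind for the location of a maximum.

To fix notation, suppose that a Poisson process with intensity $\lambda$ of period one is observed over $m$ periods. We identify a period with the circle of length one, and $|x-y|$ denotes distance on this circle. Put $M=\max\lambda$ and $S=\{t:\lambda(t)=M\}$. Fix $\beta>0$ and $s=\ell+\gamma$, where $\ell\ge0$ is an integer and $0<\gamma\le1$. Let

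$$[f]=\sup_{x\ne y}\frac{|f^{(\ell)}(x)-f^{(\ell)}(y)|}{|x-y|^\gamma},\qquad H_t=\{\mu:[\mu]\le\beta,\ \mu\le\mu(t)\}.$$

Functions in $H_t$ may have either sign, and the nonnegative ones are intensities. The Lipschitz case is $s=1$. Fix $0<\alpha<1/2$ and put $z=\Phi^{-1}(1-\alpha)$. A jointly measurable, possibly randomized set $C$ is *honest* if

$$P_\mu(t\in C)\ge1-\alpha\quad\text{for all }t\text{ and all intensities }\mu\in H_t. \tag{1}$$

This is a finite sample version of requirement (3) of Futschik and Huang (2005). We do not treat their second requirement, which concerns cells of maximal cumulative intensity. Our benchmarks are

$$\pi_m(t)=\inf_C P_\lambda(t\in C),\qquad B_m=\inf_C E_\lambda|C|,$$

where $|C|$ is Lebesgue measure. Both infima run over all honest sets based on $m$ periods, including sets designed with knowledge of $\lambda$.

Section 2 presents the confidence set, its optimality and the limits of that optimality. Section 3 gives explicit formulas for $s=1$ and a comparison with the partitioning approach. All proofs are in Section 4.

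## 2. The projection approach

The difficulty of excluding $t$ is measured by

$$d(t)=\min_{\mu\in H_t}\|\mu-\lambda\|_2,\qquad \delta_m(t)=(m/M)^{1/2}d(t).$$

The minimum exists by the Arzelà–Ascoli theorem. If $\lambda$ were known, we would test $H_t$ in the direction from the minimizing $\mu$ to $\lambda$. This is the classical test for a convex hypothesis; see Ingster and Suslina (2003) and Goldenshluger et al. (2015). We estimate the direction from a vanishing fraction of the data. Choosing a test from independent data is an old idea (Cox, 1975), which Yu and Hoff (2018) combined with Pratt's construction for normal means. The main work here is to show that $d(t)$ is stable under small uniform errors, even when they are spread over a flat top.

For $m\ge16$ put $L=\log\log m$, $r=m^{-s/(2s+1)}$ and

$$\eta=r/L,\quad k=\lceil mr\rceil,\quad h=\min\{1/4,\ r^{1/s}L^4\log m\},\quad m_0=\lfloor m/L\rfloor,\quad n=m-m_0 .$$

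Let $X_0$ and $X_1$ count the jump points, modulo one, of the first $m_0$ and the last $n$ periods, and let $X=X_0+X_1$. Divide the circle into $k$ equal cells. A *block* is an arc made of cells, a *step function* is constant on cells, and $\bar f$ is the step function of cell averages of $f$. A *spline* means a function $P(x)+c(x-y)_+^{\ell+1}$, where $P$ is a polynomial of degree at most $\ell+1$ and $c,y$ are arbitrary.

For $s>1$ let $G_t=H_t$. For $s\le1$ we protect a larger hypothesis: $G_t$ consists of all bounded measurable $\mu$ with $\mu\le\mu(t)$ everywhere and $\mu(x)\ge\mu(t)-\beta|x-t|^s$ for $|x-t|\le h$. The critical value is

$$q=\Phi^{-1}\Big(1-\alpha+m^{-2}+\{kL/(nz^2)\}^{1/3}\Big),$$

so that $q\to z$. If the argument is at least one, or if $m<16$, let $C_m$ be the whole circle. Otherwise $C_m$ consists of the points $t$ kept by the following rule.

**Algorithm.**

1. Let $\mathcal R$ be the set of $\mu\ge0$ with $|X(J)^{1/2}-(m\int_J\mu)^{1/2}|\le(5\log m)^{1/2}$ for all blocks $J$. Discard $t$ if $\mathcal R\cap G_t$ is empty. Otherwise put $\hat M_t=1/L+\sup\{\mu(t):\mu\in\mathcal R\cap G_t\}$.

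2. For each cell, with midpoint $x$, choose a spline $g$ that minimizes $\sup_J|\int_Jg-X_0(J)/m_0|$ to within $1/m$. Here $J$ runs over the subintervals of $[x-h,x+h]$. Put $\hat\lambda=g(x)$ on that cell.

3. Let $w_t$ be the element of smallest $L_2$ norm in
$$W_t=\{\hat\lambda-\bar\mu-e:\ \mu\in G_t,\ e\text{ a step function},\ \|e\|_\infty\le\eta\},$$
and put $b_t=\sup_{\mu\in G_t}\int w_t\mu$.

4. If $m^{1/2}\|w_t\|_2>1/L$, keep $t$ when
$$D_t=\frac{\int w_t\,dX_1-nb_t}{(n\hat M_t)^{1/2}\|w_t\|_2}\le q .$$
Otherwise keep $t$ with probability $1-\alpha+m^{-2}$, using an independent coin.

The set $\{\bar\mu:\mu\in G_t\}$ is a polyhedron for $s\le1$, and a compact convex set plus the constants for $s>1$. Hence $W_t$ is closed and convex, and $w_t$ is well defined. Step 1 uses a multiresolution region of the type studied by Davies et al. (2009), and treats $M$ in the manner of Berger and Boos (1994). The tuning constants were chosen for short proofs, and we make no claim about the size of $C_m$ in small samples.

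The size statements use the following assumptions.

(A1) The intensity $\lambda$ is not identically zero, and $[\lambda]<\beta$.

(A2) For some $a>s$ and $K<\infty$, every interval $J$ of length $u\le1/2$ admits a spline $g$ with

$$\sup_J|\lambda-g|\le Ku^s(\log 1/u)^{-a}. \tag{2}$$

By Taylor's formula, (A2) holds if $\lambda$ is Hölder continuous of any order above $s$. For $s=1$ it also holds if $\lambda$ is continuous and consists of finitely many pieces with Hölder continuous derivatives. Neither assumption refers to $S$ or to the rate at which $\lambda$ falls away from it.

**Proposition 1.** *Under* (A1), $\sup_t|\pi_m(t)-\Phi(z-\delta_m(t))|\to0$ *as* $m\to\infty$.

**Theorem 1.**

(i) *For every $m$, every $t$ and every intensity $\lambda\in G_t$, we have $P_\lambda(t\in C_m)\ge1-\alpha$. In particular, $C_m$ is honest.*

(ii) *Under* (A1) *there is a constant $K$ such that, for large $m$ and with probability at least $1-m^{-2}$, all $t\in C_m$ satisfy $\delta_m(t)^2\le K\log m$.*

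(iii) *Under* (A1) *and* (A2),
$$\sup_t|P_\lambda(t\in C_m)-\pi_m(t)|\to0 .$$

(iv) *Under* (A1) *and* (A2), *for every $0<\kappa<1$,*
$$\limsup_{m\to\infty}\ E_\lambda|C_m|\big/B_{\lfloor\kappa m\rfloor}\le1 .$$
*If $\lambda$ is not constant, this remains true when the size of every set $C$ is measured by $|C\setminus S|$.*

By (iii), no honest set excludes any point with asymptotically higher probability than $C_m$. By (iv), no honest set can reduce the expected length by a fixed factor while saving a fixed fraction of the data.

For $s=1$, statement (i) applies to every intensity that is $\beta$-Lipschitz within distance $\varepsilon$ of $S$, as soon as $h<\varepsilon$. It thus gives the coverage of maximizers in Theorem 1 of Futschik and Huang (2005) without an error term. Our $\beta$ refers to the intensity itself rather than to its normalized version. If no bound is known, letting $\beta\to\infty$ with $m$ in (i) still gives asymptotic coverage for each such intensity. The size statements require a fixed $\beta$.

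Under (A1) and (A2), the coverage of every maximizer tends to exactly $1-\alpha$. This exactness is produced by the coin in step 4. Keeping $t$ instead of tossing the coin preserves (i) and (ii), and affects (iii) only where $\delta_m(t)\to0$.

The next result shows that no procedure can dispense with a condition like (A2).

**Theorem 2.** *Let $0\le a\le s$, and let $(C'_m)$ be any sequence of honest sets. There are an intensity $\lambda$ satisfying* (A1) *and* (2) *with this $a$, a constant $c>0$, sample sizes $m_j\to\infty$ and points $t_j$ such that*

$$\delta_{m_j}(t_j)^2\ge c(\log m_j)^{1-a/s}\quad\text{and}\quad\liminf_{j\to\infty}P_\lambda(t_j\in C'_{m_j})\ge1-\alpha .$$

By Proposition 1, the case $a=s$ shows that no honest sequence satisfies Theorem 1 (iii) if $a>s$ is relaxed to $a\ge s$. The case $a=0$ shows that the order $\log m$ in Theorem 1 (ii) cannot be reduced.

## 3. Lipschitz intensities

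Let $s\le1$. Among the functions in $H_t$ that take the value $c$ at $t$, the one closest to $\lambda$ at every point is

$$\mu_c(x)=\min\{c,\ \max\{\lambda(x),\,c-\beta|x-t|^s\}\}. \tag{3}$$

Consequently

$$d(t)^2=\min_c\Big\{\int(\lambda-c)_+^2+\int\big(c-\beta|x-t|^s-\lambda(x)\big)_+^2\,dx\Big\}. \tag{4}$$

In the same way, step 3 reduces to

$$w_t=(\hat\lambda-\eta-c)_+-(c-\beta\varrho_t-\hat\lambda-\eta)_+,$$

with $c$ chosen so that $\int w_t=0$. Here $\varrho_t$ is the cell average of $|x-t|^s$ on cells contained in $[t-h,t+h]$, and is infinite on other cells. So $D_t$ compares a weighted average over the whole estimated top with a local average at $t$. It takes no maximum of noisy counts, which is why $q$ has no term of order $(\log k)^{1/2}$.

For comparison, the set $C^{(\mathrm P)}$ of Futschik and Huang (2005) uses $k'$ cells with counts $N_j$ and total $N$. Given a Lipschitz bound $b$, it keeps cell $l$ if

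$$\max_jN_j-N_l-bN/(2k'^2)\le\{(2\log k')^{1/2}+z\}(\max_jN_j)^{1/2}. \tag{5}$$

**Theorem 3.** *Let $s=1$ and assume* (A1) *and* (A2). *Suppose that $S=\{t_0\}$ and that $\lambda(t)=M-A|t-t_0|^p$ near $t_0$, where $A>0$ and $p\ge1$. Put $\beta_*=\beta$ if $p>1$, and $\beta_*=\{A^{1/2}+(\beta-A^2/\beta)^{1/2}\}^2$ if $p=1$. Then*

$$E_\lambda|C_m|\sim B_m\sim\frac{2}{A^{1/p}}\Big(\frac{3\beta_*M}{2m}\Big)^{1/(3p)}\int_0^\infty\Phi(z-x^{3p/2})\,dx .$$

*If $b>0$ is fixed and $k'$ is nonrandom with $m^\epsilon\le k'\le m^{1-\epsilon}$ for some $\epsilon>0$, then $E_\lambda|C^{(\mathrm P)}|\ge c(\log m)^{1/(3p)}E_\lambda|C_m|$ for some $c>0$ and all large $m$.*

## 4. Theory

The letter $K$ denotes constants that may change from line to line and do not depend on $m$ or $t$. Each derivative of a periodic function has a zero, so $[f]\le\beta$ implies $|f(x)-f(y)|\le\beta|x-y|^{\min(s,1)}$. In particular,

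$$\|f-\bar f\|_\infty\le\beta k^{-\min(s,1)}=o(\eta). \tag{6}$$

### 4.1. The distance to the hypothesis

In this subsection $\lambda$ satisfies (A1), and $\beta_1=([\lambda]+\beta)/2$. We begin with a standard interpolation inequality.

**Lemma 1.** *If $[g]\le2\beta$ and $J$ is an interval of length $u$, then for $0\le j\le\ell$,*

$$u^j\sup_J|g^{(j)}|\le K\Big(u^s+u^{-1}\sup_{J'}\Big|\int_{J'}g\Big|\Big),$$

*where $J'$ runs over the subintervals of $J$.*

**Proof.** Let $P$ be the Taylor polynomial of degree $\ell$ at the midpoint of $J$. Then $|g^{(j)}-P^{(j)}|\le2\beta u^{s-j}$ on $J$. Rescale $J$ to unit length and use the equivalence of norms on polynomials of degree at most $\ell$. □

Suppose that $[g]\le2\beta$ and $|g|\le|v|+\omega$, where $\|v\|_2\le1$ and $\omega\ge0$ is a constant. Taking $u=\|v\|_2^{2/(2s+1)}$ and applying the Cauchy–Schwarz inequality gives

$$\|g\|_\infty\le K\big(\|v\|_2^{2s/(2s+1)}+\omega\big). \tag{7}$$

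Every $\mu\in H_t$ satisfies $M-\lambda(t)\le2\|\mu-\lambda\|_\infty$. Therefore

$$M-\lambda(t)\le Kd(t)^{2s/(2s+1)}. \tag{8}$$

**Lemma 2.** *Let $[\mu]\le\beta$, $g=\mu-\lambda$ and $0<u\le\tau$. Let $\chi$ be smooth, with $0\le\chi\le1$ and $|\chi^{(j)}|\le K_0\tau^{-j}$ for $1\le j\le\ell+1$. If $|g|\le u^s$ within distance $u$ of $\{\chi<1\}$, then*

$$[\lambda+\chi g]\le\beta+K(u/\tau)^\gamma,$$

*where $K$ depends only on $s$, $\beta$ and $K_0$.*

**Proof.** By Lemma 1, $|g^{(j)}|\le Ku^{s-j}$ for $j\le\ell$ on the closure of $\{\chi<1\}$. Write

$$(\lambda+\chi g)^{(\ell)}=\chi\mu^{(\ell)}+(1-\chi)\lambda^{(\ell)}+F,\qquad F=\sum_{j=1}^{\ell}\binom\ell j\chi^{(j)}g^{(\ell-j)}.$$

We have $|F|\le K(u/\tau)u^\gamma$ and $|F'|\le K(u/\tau)u^{\gamma-1}$. Thus $F$ is $\gamma$-Hölder with constant $Ku/\tau$.

Now take two points, labelled so that $\chi(y)\le\chi(x)$. The increment of the remaining terms is at most

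$$\beta|x-y|^\gamma+|\chi(x)-\chi(y)|\,|g^{(\ell)}(y)|.$$

The last product vanishes unless $\chi(y)<1$, and then it is at most $K(|x-y|/\tau)^\gamma u^\gamma$. □

Cutting off may therefore lead slightly outside the Hölder ball. The next lemma supplies an interior point that lets us return to it.

**Lemma 3.** *Let $\mu\in H_t$ and $\|\mu-\lambda\|_\infty\le u^s$, with $u>0$ small enough. There is $\nu\in H_t$ such that $[\nu]\le\beta_1$, $\|\nu-\lambda\|_\infty\le Ku^s$, and $\nu=\lambda$ outside $[t-Ku,t+Ku]$. In particular, $d(t)\le\|\nu-\lambda\|_2\le Ku^{s+1/2}$.*

**Proof.** Work on the real line and replace every function $f$ by $u^{-s}f(t+u\,\cdot)$. This preserves $[f]$ and reduces the problem to $t=0$ and $u=1$, with a long period. By Lemma 1, $g=\mu-\lambda$ satisfies $|g^{(j)}|\le K_1$ for $j\le\ell$, with some $K_1\ge1$.

We construct a bounded modification of $\lambda$ on $[-R,R]$, for a large constant $R$, and repeat it periodically. Once the period exceeds $4R$, an interval of half a period meets at most one copy. So the repetition preserves the bound on the seminorm.

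Suppose first that $s>2$. Take a smooth $\psi$ supported in $[-1,1]$, with $\psi(0)=1$ and $\psi(y)\le1-y^2$ on that interval. Put

$$\phi(x)=\{2K_1R^2+g'(0)x\}\psi(x/R).$$

For $|x|\le R$,

$$\phi(x)-\phi(0)\le g'(0)x-K_1x^2\le g(x)-g(0).$$

For $|x|>R$, we have $\phi(x)-\phi(0)\le-2\le g(x)-g(0)$. Hence $\nu=\lambda+\phi$ satisfies $\nu-\nu(0)\le\mu-\mu(0)\le0$. Also $[\phi]\le KR^{2-s}$, so $[\nu]\le\beta_1$ for large $R$.

Now let $s\le2$ and put $\Delta=\max\lambda-\lambda$. Then $\Delta(0)\le2$. If $\ell=1$, then $\mu'(0)=0$ gives $|\Delta'(0)|\le K_1$. Thus $|\Delta^{(j)}(x)|\le K(1+|x|)^{s-j}$ for $j\le\ell$.

Let $\Psi$ increase smoothly from $0$ on $(-\infty,0]$ to $1$ on $[1,\infty)$. Put $\epsilon=1/\log R$ and

$$\xi(x)=\Psi(\epsilon\log|x|),\qquad\nu=\max\lambda-\xi\Delta .$$

Then $\nu$ is maximal at $0$ and equals $\lambda$ for $|x|\ge R$. Moreover $|\xi^{(j)}(x)|\le K\epsilon(1+|x|)^{-j}$ for $j=1,2$. For $|y|\le|x|$, the inequality $\log(1+v)\le v^\gamma/\gamma$ gives

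$$|\xi(x)-\xi(y)|\,|\Delta^{(\ell)}(y)|\le K\epsilon(1+|y|)^\gamma\log\Big(1+\frac{|x-y|}{1+|y|}\Big)\le K\epsilon|x-y|^\gamma .$$

So $\xi\Delta^{(\ell)}$ is $\gamma$-Hölder with constant $[\lambda]+K\epsilon$. If $\ell=1$, there is the further term $\xi'\Delta$. Its derivative is bounded by $K\epsilon(1+|x|)^{\gamma-1}$, so its Hölder constant is at most $K\epsilon$. Again $[\nu]\le\beta_1$ for large $R$. □

The following stability property is the central step. Its leading constant must be arbitrarily close to one. The triangle inequality would give the remainder $\omega$, which is far too large.

**Lemma 4.** *For every $\epsilon>0$ there is $K_\epsilon$ with the following property. If $\mu\in H_t$ and $|\mu-\lambda|\le|v|+\omega$, where $\|v\|_2$ and the constant $\omega>0$ are at most $1/K_\epsilon$, then*

$$d(t)\le(1+\epsilon)\|v\|_2+K_\epsilon\,\omega^{1+1/(2s)}.$$

**Proof.** Let $R$ be large. In this proof $K$ does not depend on $R$. Put

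$$g=\mu-\lambda,\quad\theta=R\omega,\quad u=\theta^{1/s},\quad\tau=Ru,\quad Q=\{|g|\ge\theta\}.$$

Mollifying an indicator gives a function $\chi$ as in Lemma 2, with $K_0$ depending only on $\ell$, that equals one within distance $\tau$ of $Q\cup\{t\}$ and vanishes beyond distance $3\tau$. Take also a smooth $\psi$ supported within distance $\tau$ of $t$, with $0\le\psi\le\psi(t)=1$ and $[\psi]\le K\tau^{-s}$. Define

$$\mu_1=\lambda+\chi g+\theta\psi .$$

Where $\chi<1$ we have $\psi=0$ and $|g|<\theta$. Hence $\mu_1-\mu=\theta\psi-(1-\chi)g\le\theta$ everywhere, with equality at $t$. So $t$ maximizes $\mu_1$. By Lemma 2, $[\mu_1]\le\beta+KR^{-\gamma}$.

We next bound the support of $\chi$. For $x\in Q$, apply Lemma 1 to the interval $J$ of length $cu$ centred at $x$. This gives

$$\theta\le K\Big\{c^s\theta+\theta/R+(cu)^{-1/2}\Big(\int_Jv^2\Big)^{1/2}\Big\}.$$

For a small constant $c$ and large $R$, it follows that $\int_Jv^2\ge\theta^2u/K$. A maximal $\tau$-separated subset of $Q$ therefore has at most $K\|v\|_2^2/(\theta^2u)$ points. The support of $\chi$ then has measure at most $K\tau+KR\|v\|_2^2/\theta^2$. Since $|\chi g|\le|v|+\chi\theta/R$,

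$$\|\mu_1-\lambda\|_2\le(1+KR^{-1/2})\|v\|_2+K\theta\tau^{1/2}.$$

The last term is $\omega^{1+1/(2s)}$ times a constant depending on $R$.

Finally, (7) and Lemma 3 provide $\nu\in H_t$ with $[\nu]\le\beta_1$ and $\|\nu-\lambda\|_2\le K(\|v\|_2+\omega^{1+1/(2s)})$. Form the convex combination of $\mu_1$ and $\nu$ that gives $\nu$ the weight $KR^{-\gamma}/(\beta-\beta_1)$. It has seminorm at most $\beta$ and is maximal at $t$, so it belongs to $H_t$. Choosing $R$ large proves the lemma. □

**Lemma 5.** *If $d(t_m)\to0$, then for large $m$ there are intensities $\mu_m\in H_{t_m}$ such that $\|\mu_m-\lambda\|_2=(1+o(1))d(t_m)$, $\|\mu_m-\lambda\|_\infty\to0$, and $\lambda\ge M-o(1)$ uniformly on $\{\mu_m\ne\lambda\}$.*

**Proof.** Write $t=t_m$. If $d(t)=0$, take $\mu_m=\lambda$. Otherwise let $\lambda+g\in H_t$ attain $d(t)$. By (7), $\|g\|_\infty\le u^s$ with $u=Kd(t)^{2/(2s+1)}$.

Fix $0<\epsilon<M/2$ and a smooth $\chi$ with values in $[0,1]$ that equals one on $\{\lambda\ge M-\epsilon/2\}$ and zero on $\{\lambda\le M-\epsilon\}$. For large $m$ we have $\chi(t)=1$ by (8), and $(\lambda+g)(t)\ge M-u^s$. Where $\chi<1$, we have $\lambda+\chi g\le M-\epsilon/2+u^s$. So $t$ maximizes $\lambda+\chi g$.

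Lemma 2 with $\tau=1$ gives $[\lambda+\chi g]\le\beta+o(1)$. Mixing with the function $\nu$ of Lemma 3, with weight $o(1)$, yields an element of $H_t$ at distance at most $(1+o(1))d(t)$ from $\lambda$. It is uniformly close to $\lambda$ and equals $\lambda$ on $\{\lambda\le M-\epsilon\}$, so it is nonnegative. Now let $\epsilon\to0$ sufficiently slowly. □

### 4.2. The projection approach

We use three standard inequalities. Let $T$ be the integral of a bounded function $w$ with respect to a Poisson process with finite mean measure, and let $\sigma^2=\operatorname{Var}T>0$. The Berry–Esseen bound for compound Poisson laws (Michel, 1993) and Bernstein's inequality (see Reynaud-Bouret, 2003) give

$$\sup_x|P(T-ET\le x\sigma)-\Phi(x)|\le\|w\|_\infty/\sigma, \tag{9}$$

$$P\{\pm(T-ET)\ge x\sigma\}\le\exp\{-x^2/(2+x\|w\|_\infty/\sigma)\},\qquad x>0. \tag{10}$$

For a Poisson variable $Y$, Chernoff's bound and the inequality $y\log(y/v)-y+v\ge(y^{1/2}-v^{1/2})^2$ give $P(|Y^{1/2}-(EY)^{1/2}|>x)\le2e^{-x^2}$. There are at most $k^2\le m^2$ blocks, so

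$$P_\lambda(\lambda\notin\mathcal R)\le m^{-2}. \tag{11}$$

The minimality of $w_t$ implies

$$\int w_tv\ge\|w_t\|_2^2\quad\text{for all }v\in W_t. \tag{12}$$

In particular, $b_t$ is finite.

**Proof of Theorem 1 (i).** If $\lambda\in\mathcal R$, then $t$ survives step 1 and $\hat M_t\ge\lambda(t)+1/L$. Condition on $X_0$. If the coin is used, it rejects with probability $\alpha-m^{-2}$.

Otherwise put $T=\int w_t\,dX_1$ and $V=n\{\lambda(t)+1/L\}\|w_t\|_2^2$. Then $ET\le nb_t$, and $\operatorname{Var}T=\theta^2V$ for some $0\le\theta\le1$. On $\{\lambda\in\mathcal R\}$, rejection implies $T-ET>qV^{1/2}$. As $w_t$ is a step function, $\|w_t\|_\infty/V^{1/2}\le\zeta:=(kL/n)^{1/2}$. Chebyshev's inequality, (9) and $q\ge z$ give

$$P(T-ET>qV^{1/2})\le1-\Phi(q)+\min\{\theta^2/z^2,\ \zeta/\theta\}\le1-\Phi(q)+(\zeta/z)^{2/3}.$$

The right side equals $\alpha-m^{-2}$. Adding (11) completes the proof. No property of $\hat\lambda$ was used other than its independence of $X_1$. □

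**Proof of Theorem 1 (ii).** Put $u_m=(\log m/m)^{1/(2s+1)}$, so that $ku_m\to\infty$ and $u_m=o(h)$. Suppose that $\lambda\in\mathcal R$ and $\mu\in\mathcal R\cap G_t$. The square roots of $\int_J\mu$ and $\int_J\lambda$ then differ by at most $(20\log m/m)^{1/2}$ on every block. Hence

$$\Big|\int_J(\mu-\lambda)\Big|\le Ku_m^{s+1}\quad\text{for blocks with }|J|\le u_m. \tag{13}$$

Let $s>1$. Every interval differs from a block inside it by at most two partial cells. Lemma 1 therefore gives

$$\|\mu-\lambda\|_\infty\le Ku_m^s+K\|\mu-\lambda\|_\infty/(ku_m),$$

and so $\|\mu-\lambda\|_\infty\le Ku_m^s$.

Let $s\le1$. Apply (13) to two blocks of length at least $u_m/2$, one containing a point of $S$ and one containing $t$. We get $M-Ku_m^s\le\mu(t)\le\lambda(t)+Ku_m^s$. Thus $\min\{\lambda,\lambda(t)\}\in H_t$ is uniformly within $Ku_m^s$ of $\lambda$.

In both cases Lemma 3 gives $d(t)^2\le K\log m/m$, and (11) proves the claim. The argument also shows that, on $\{\lambda\in\mathcal R\}$, all $t$ surviving step 1 satisfy

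$$\hat M_t\le M+Ku_m^s+1/L.\qquad\square \tag{14}$$

**Lemma 6.** *Under* (A1) *and* (A2), *for large $m$, $P_\lambda(\|\hat\lambda-\bar\lambda\|_\infty>\eta)\le m^{-2}$.*

**Proof.** Apply the argument for (11) to $X_0$, and enclose each interval between two blocks. With probability at least $1-m^{-2}$, all intervals $J$ of length at most $2h$ satisfy

$$\Big|\frac{X_0(J)}{m_0}-\int_J\lambda\Big|\le K\Big\{\Big(\frac{h\log m}{m_0}\Big)^{1/2}+\frac{\log m}{m_0}+\frac1k\Big\}=O(hrL^{-3/2})=o(h\eta).$$

By (A2), on $[x-h,x+h]$ there is a spline $g_0$ within $O(rL^{4s}(\log m)^{s-a})=o(\eta)$ of $\lambda$. The fitted spline $g$ therefore satisfies $\sup_J|\int_J(g-g_0)|=o(h\eta)$. In view of (6), it remains to show that $f=g-g_0$ satisfies

$$|f(x)|\le Kh^{-1}\sup_J\Big|\int_Jf\Big|.$$

Rescale the window to $[-1,1]$ and normalize the supremum to one. The function $f$ is $\ell$ times continuously differentiable and consists of at most three polynomial pieces of degree at most $\ell+1$. On any piece of length at least $1/2$, equivalence of norms bounds $f$ and its derivatives. If $0$ lies in a shorter piece, that piece is the middle one, and both outer pieces are longer than $1/2$. On the middle piece $f^{(\ell)}$ is then linear with bounded end values. Integrating $\ell$ times from an endpoint bounds $f(0)$. □

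**Lemma 7.** *Assume* (A1), *and let $\delta_m=\delta_m(t_m)=O((\log m)^{1/2})$. Put*

$$p_m=P_\lambda\big(t_m\in C_m,\ \lambda\in\mathcal R,\ \|\hat\lambda-\bar\lambda\|_\infty\le\eta\big).$$

*If $\delta_m\to\delta<\infty$, then $\limsup p_m\le\Phi(z-\delta)\le\liminf\pi_m(t_m)$. If $\delta_m\to\infty$, then*

$$p_m\le e^{-(1-o(1))\delta_m^2/2}\quad\text{and}\quad\pi_m(t_m)\ge e^{-(1+o(1))\delta_m^2/2}.$$

*The same holds when $\hat\lambda$ is replaced by any step function determined by $X_0$.*

**Proof.** Write $t=t_m$, and take $\mu_m$ from Lemma 5.

*Lower bounds.* Put $f=\log(\lambda/\mu_m)$, with $f=0$ where the two functions agree. Then $\|f\|_\infty\to0$. The log likelihood ratio of $P_\lambda$ to $P_{\mu_m}$ is $Z=\int f\,dX-m\int(\lambda-\mu_m)$. Under $\mu_m$,

$$\operatorname{Var}Z=m\int f^2\mu_m=(1+o(1))\delta_m^2,\qquad EZ=m\int(f+1-e^f)\mu_m=-(1+o(1))\delta_m^2/2 .$$

Let $C$ be honest. For each $c>0$, (1) implies the Neyman–Pearson bound

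$$P_\lambda(t\in C)=E_{\mu_m}\big(e^Z1\{t\in C\}\big)\ge c(1-\alpha)-E_{\mu_m}(c-e^Z)_+ .$$

If $\delta_m\to\delta<\infty$, then $Z$ converges in law to $N(-\delta^2/2,\delta^2)$. This follows from (9), or from Chebyshev's inequality if $\delta=0$. With $c=\exp(\delta z-\delta^2/2)$, the bound tends to $\Phi(z-\delta)$.

If $\delta_m\to\infty$, consider the event that $t\in C$ and $Z\ge EZ-2(\operatorname{Var}Z)^{1/2}$. Its $\mu_m$-probability is at least $1/4$. Integrating $e^Z$ over it gives the second lower bound.

*Upper bounds.* Condition on a value of $X_0$ with $\|\hat\lambda-\bar\lambda\|_\infty\le\eta$, and write $w=w_t$. All remainders below are uniform over such values. Now $\bar\lambda-\bar\mu\in W_t$ for every $\mu\in G_t$. By minimality and (12),

$$\|w\|_2\le d(t),\qquad\int w\lambda-b_t\ge\|w\|_2^2. \tag{15}$$

We claim that some $\mu'\in H_t$ satisfies $|\mu'-\lambda|\le|w|+3\eta$. By the definition of $w$, some $\mu\in G_t$ satisfies $|\bar\mu-\bar\lambda|\le|w|+2\eta$. For $s>1$, take $\mu'=\mu$ and use (6).

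For $s\le1$, put $c=\mu(t)$. The definition of $G_t$ and (6) give $\lambda-c\le|w|+3\eta$ everywhere, and

$$c-\beta|x-t|^s-\lambda(x)\le|w(x)|+3\eta\quad\text{for }|x-t|\le h/2. \tag{16}$$

Average (16) over $|x-t|\le u_m$ and use $\|w\|_2\le d(t)\le Ku_m^{s+1/2}$. This yields $c-\lambda(t)\le Ku_m^s=o(h^s)$. For $|x-t|>h/2$, the left side of (16) is then at most $o(h^s)-(\beta-[\lambda])(h/2)^s$, which is negative. So (16) holds everywhere, and the function $\mu_c$ in (3) proves the claim.

Lemma 4 now shows that, for every $\epsilon>0$ and large $m$,

$$m^{1/2}d(t)\le(1+\epsilon)m^{1/2}\|w\|_2+K_\epsilon L^{-1-1/(2s)}. \tag{17}$$

If the coin is used, (17) gives $\delta_m=O(1/L)$. The inclusion probability is then at most $1-\alpha+m^{-2}=\Phi(z-\delta_m)+o(1)$, as required.

Otherwise $m^{1/2}\|w\|_2>1/L$, and (15) and (17) give $\|w\|_2\sim d(t)$. Apply (12) to $v=\bar\lambda-\bar\mu_m$ to obtain

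$$\|v-w\|_2^2\le\|v\|_2^2-\|w\|_2^2=o(\|w\|_2^2).$$

On the support of $v$ we have $\lambda\ge M-o(1)$. Hence $T=\int w\,dX_1$ has variance $\sigma^2=n\int w^2\lambda\sim nM\|w\|_2^2$. By (14) and (15), the events $t\in C_m$ and $\lambda\in\mathcal R$ together imply

$$(T-ET)/\sigma\le z+o(1)-(1-o(1))\delta_m,$$

with nonrandom remainders. Finally, $\|w\|_\infty/\sigma=O((k/m)^{1/2})=o((\log m)^{-1/2})$. The two upper bounds follow from (9) and (10). □

**Proof of Proposition 1 and of Theorem 1 (iii) and (iv).** To prove a statement uniformly in $t$, it suffices to consider sequences $t_m$ along subsequences on which $\delta_m(t_m)$ converges in $[0,\infty]$. Points with $\delta_m(t)^2>K\log m$ have inclusion probability at most $m^{-2}$, by part (ii). Lemma 7 applies to the other points.

The lower bound in Proposition 1 follows from Lemma 7. For the upper bound, run the algorithm with the fixed function $\bar\lambda$ in place of $\hat\lambda$. The resulting set is honest by the proof of (i), so Lemma 7 and (11) apply. Under (A2), Lemma 6 gives the same upper bound for $C_m$ itself. Since $C_m$ is honest, this proves (iii).

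For (iv), note that $\delta_{\lfloor\kappa m\rfloor}(t)=(\kappa^{1/2}+o(1))\delta_m(t)$. Compare the upper bounds of Lemma 7 at $m$ with its lower bounds at $\lfloor\kappa m\rfloor$. Uniformly in $t$,

$$P_\lambda(t\in C_m)\le(1+o(1))\pi_{\lfloor\kappa m\rfloor}(t)+2m^{-2}.$$

For an honest $C$ based on $\lfloor\kappa m\rfloor$ periods, bound $\pi_{\lfloor\kappa m\rfloor}(t)$ by $P_\lambda(t\in C)$. Then integrate over the circle or over the complement of $S$.

It remains to check that $m^{-2}$ is negligible. If $t$ is within $1/k$ of $S$, a translate of $\lambda$ belongs to $H_t$ and is uniformly within $o(r)$ of $\lambda$. Lemma 3 gives $\delta_m(t)=o(1)$. By Proposition 1, $E_\lambda|C|\ge1/(2k)\ge1/(2m)$ for large $m$. If $\lambda$ is not constant, the complement of $S$ contains an arc with an endpoint in $S$, so the same bound holds for $E_\lambda|C\setminus S|$. □

**Proof of Theorem 2.** We iterate the familiar device of hiding a bump at an unknown location (see Dümbgen and Spokoiny, 2001). Fix a smooth $\psi$ with values in $[0,1]$, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. Starting from $\lambda_0=1$, $x_0=0$ and $\tau_0=1/4$, define on the circle

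$$\lambda_j(x)=\lambda_{j-1}(x)+\rho_j\psi\Big(\frac{x-x_j}{\tau_j}\Big),\qquad\rho_j=c_1\tau_j^s(\log1/\tau_j)^{-a}.$$

We require $\tau_j\le\tau_{j-1}^2$, and we place the $j$th bump in the interior of the plateau $J_{j-1}=\{|x-x_{j-1}|\le\tau_{j-1}/2\}$. The function $\lambda_{j-1}$ is constant and maximal on this plateau. Let $\lambda=\lim\lambda_j$.

We first check smoothness, for any such choices. If $\gamma<1$, increments of the $\ell$th derivative are bounded by

$$Kc_1\sum_j\min\{\tau_j^\gamma,\ \tau_j^{\gamma-1}|x-y|\}\le Kc_1|x-y|^\gamma.$$

If $\gamma=1$, the derivatives of order $\ell+1$ of the bumps have disjoint supports and are bounded by $Kc_1$. Thus a small $c_1$ ensures that $[\lambda]$ and all $[\lambda_j]$ are at most $\beta/2$.

On an interval of length $u$, omit the bumps with $\tau_j\le u$, and replace the others by Taylor polynomials of degree $\ell+1$. The error is at most

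$$\sum_{\tau_j\le u}\rho_j+K\sum_{\tau_j>u}\rho_j\Big(\frac u{\tau_j}\Big)^{\ell+2}\le\frac{Ku^s}{(\log1/u)^a}\Big\{1+\sum_{\tau_j>u}\frac u{\tau_j}\Big(1+\log\frac{\tau_j}u\Big)^a\Big\}.$$

The last sum is bounded, so (2) holds.

We now make the choices inductively. Let $t_j$ be an endpoint of $J_{j-1}$, and put

$$m_j=\lfloor\log(1/\tau_j)/(8\rho_j^2\tau_j)\rfloor.$$

Take $\tau_j$ so small that the plateau has room for at least $\tau_j^{-1/2}$ disjoint bumps. For $j\ge2$, require also $m_j>m_{j-1}$ and $m_{j-1}\tau_j\le2^{-j}$.

With $m_j$ periods, the likelihood ratios of these candidates are independent under $\lambda_{j-1}$. They have mean one and second moment at most $\exp(2m_j\rho_j^2\tau_j)\le\tau_j^{-1/4}$. Their average therefore has variance at most $\tau_j^{1/4}$. Since $\lambda_{j-1}\in H_{t_j}$, honesty shows that some location $x_j$ satisfies

$$P_{\lambda_j}(t_j\in C'_{m_j})\ge1-\alpha-\tau_j^{1/8}.$$

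Replacing $\lambda_j$ by $\lambda$ changes this probability by at most $m_j\|\lambda-\lambda_j\|_1$, which tends to zero.

Finally $M-\lambda(t_j)\ge\rho_j$, so (8) gives

$$\delta_{m_j}(t_j)^2\ge m_j\rho_j^{2+1/s}/K\ge c(\log1/\tau_j)^{1-a/s}.$$

As $\log m_j$ and $\log(1/\tau_j)$ have the same order, the theorem follows. □

### 4.3. Lipschitz intensities

**Proof of Theorem 3.** Let $t\to t_0$ and put $\Delta=M-\lambda(t)$. In (4) it suffices to take $c=\lambda(t)+y$ with $0\le y\le\Delta$. For $p=1$ the expression to be minimized is

$$\frac{2(\Delta-y)^3}{3A}+\frac{y^3}3\Big(\frac1{\beta-A}+\frac1{\beta+A}\Big),$$

and its minimum is $2\Delta^3/(3\beta_*)$. For $p>1$, the slope of $\lambda$ near $t$ tends to zero. The expression is then

$$c_p(\Delta-y)^{2+1/p}+(1+o(1))\,2y^3/(3\beta)$$

with a constant $c_p>0$. Since $2+1/p<3$, the minimizer satisfies $y\sim\Delta$. In both cases,

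$$d(t)^2\sim2A^3|t-t_0|^{3p}/(3\beta_*).$$

In $\int P_\lambda(t\in C)\,dt$, substitute $t-t_0=xA^{-1/p}\{3\beta_*M/(2m)\}^{1/(3p)}$. Then $\delta_m(t)\to|x|^{3p/2}$. Proposition 1 and Fatou's lemma give the lower bound for $B_m$.

For the upper bound, Theorem 1 (ii), (11) and Lemmas 6 and 7 imply that, for large $m$,

$$P_\lambda(t\in C_m)\le Ke^{-\delta_m(t)^2/4}+2m^{-2}.$$

By (8), $\delta_m(t)^2\ge m|t-t_0|^{3p}/K$ on the whole circle. The term $2m^{-2}$ is negligible, and dominated convergence with Theorem 1 (iii) gives the asymptotic formula for $E_\lambda|C_m|$. Since $B_m\le E_\lambda|C_m|$, the first assertion follows.

For $C^{(\mathrm P)}$, put $v=mM/k'$, so that $EN_j\le v$ for all $j$. A cell with $EN_j\ge v-2(v\log k')^{1/2}$ contains a point at which $M-\lambda=O(m^{-\epsilon/3})$. For large $m$ there are thus at most $(k')^{1-c_0}$ such cells, where $c_0=\epsilon/(4p)$. Apply (10) and a union bound separately to these cells and to the others. With probability tending to one,

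$$\max_jN_j\le v+\{(2-c_0)v\log k'\}^{1/2}.$$

Also $\max_jN_j/v\to1$ and $N/m\to\int\lambda$ in probability. Put

$$\rho=(k'\log m/m)^{1/2}+1/k'\ \ge\ (\log m/m)^{1/3}.$$

By (5) and Chebyshev's inequality for $N_l$, there is $c>0$ such that each cell on which $M-\lambda\le c\rho$ is kept with probability tending to one, uniformly over these cells. Their total length is at least $2(c\rho/A)^{1/p}-2/k'$. Moreover, $C^{(\mathrm P)}$ always contains at least one cell. Together these facts give $E_\lambda|C^{(\mathrm P)}|\ge\rho^{1/p}/K$, which proves the second assertion. □

## References

Armstrong, T.B., Kolesár, M., 2018. Optimal inference in a class of regression models. Econometrica 86, 655–683.

Berger, R.L., Boos, D.D., 1994. P values maximized over a confidence set for the nuisance parameter. J. Amer. Statist. Assoc. 89, 1012–1016.

Cai, T.T., Chen, R., Zhu, Y., 2023. Estimation and inference for minimizer and minimum of convex functions: optimality, adaptivity and uncertainty principles. arXiv:2305.00164.

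Cox, D.R., 1975. A note on data-splitting for the evaluation of significance levels. Biometrika 62, 441–444.

Davies, P.L., Kovac, A., Meise, M., 2009. Nonparametric regression, confidence regions and regularization. Ann. Statist. 37, 2597–2625.

Doss, C.R., Wellner, J.A., 2019. Inference for the mode of a log-concave density. Ann. Statist. 47, 2950–2976.

Dümbgen, L., Spokoiny, V.G., 2001. Multiscale testing of qualitative hypotheses. Ann. Statist. 29, 124–152.

Futschik, A., Huang, W.-T., 2005. Confidence sets for the maximizers of intensity functions. J. Statist. Plann. Inference 134, 549–567.

Goldenshluger, A., Juditsky, A., Nemirovski, A., 2015. Hypothesis testing by convex optimization. Electron. J. Statist. 9, 1645–1712.

Ingster, Yu.I., Suslina, I.A., 2003. Nonparametric Goodness-of-Fit Testing Under Gaussian Models. Springer, New York.

Kim, I., Ramdas, A., 2025. Locally minimax optimal confidence sets for the best model. arXiv:2503.21639.

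Michel, R., 1993. On Berry–Esseen results for the compound Poisson distribution. Insurance Math. Econom. 13, 35–37.

Paul, M., Kuchibhotla, A.K., 2025. Finite sample valid confidence sets of mode. arXiv:2503.23711.

Pratt, J.W., 1961. Length of confidence intervals. J. Amer. Statist. Assoc. 56, 549–567.

Reynaud-Bouret, P., 2003. Adaptive estimation of the intensity of inhomogeneous Poisson processes via concentration inequalities. Probab. Theory Related Fields 126, 103–153.

Shi, K., Barber, R.F., 2026. Adapting to effective multiplicity in the winner's curse problem. arXiv:2612.38403.

Yu, C., Hoff, P.D., 2018. Adaptive multigroup confidence intervals with constant coverage. Biometrika 105, 319–335.
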